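# Adaptive Slicing in Location and Scale: The Exact Limit on the Number of Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The consistency theory of adaptive slicing concerns a response with finite support. It requires a fixed number $p$ of predictors, a root-$n$ initial estimator, and a slicing scheme in location or in scale. We show that the trace criterion for the sliced average variance estimation can fail even then. We replace it by a criterion that, for fixed $p$ and finite fourth moments, is consistent in location and scale together. Our main results let $p/n\to\gamma<1$ under the normal inverse model with unknown covariance, keeping the response categories and the structural dimension fixed. Each boundary of the optimal scheme has an explicit critical ratio. When $\gamma$ is below all these ratios, a polynomial-time, affine-invariant selector recovers the scheme, using no initial estimator and only an upper bound on the structural dimension. When $\gamma$ exceeds one of them, no affine-invariant selector is consistent both at the given model and at an explicit reduced model.

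**Key words and phrases:** Contiguity, optimal slicing scheme, phase transition, random matrices, SAVE, SIR.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by $d$ linear combinations that retain its information about a response $Y$. The sliced inverse regression (SIR; Li (1991)) and the sliced average variance estimation (SAVE; Cook and Weisberg (1991)) find these combinations from moments of $X$ within slices of $Y$. Both therefore depend on how the slices are chosen.

Building on Jiang, Ye and Liu (2015), Wang (2022) chose the slices by maximizing a penalized trace. Theorems 1 and 2 of that paper assert that the optimal scheme is selected with probability tending to one. They assume that $Y$ has finite support, that $p$ is fixed, and that a root-$n$ consistent estimator of the subspace is available. The paper leaves open both a theory for schemes in location and scale together and the high-dimensional case. The second question needs a different approach, because the SIR estimator is generally inconsistent unless $p/n\to0$ (Lin, Zhao and Liu (2018)).

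Three other lines of work are close to ours.

The first is change-point detection. Its univariate theory is very precise (Verzelen et al. (2023); Jang and Walther (2024)). For high-dimensional covariances, Wang, Yu and Rinaldo (2021) determined the required size of a change up to constant and logarithmic factors. Luo et al. (2026) study simultaneous changes of several moments.

The second concerns two normal samples with a spiked difference in covariance. The exact transition is known from the spiked Fisher matrix (Wang and Yao (2017)), and Johnstone and Onatski (2020) analyzed the likelihood ratio below it in the rank-one case. This corresponds to our problem with two categories, $d=1$, and equal means.

The third is weak recovery in index models with an isotropic Gaussian design. Mondelli and Montanari (2019) treated one index. Troiani et al. (2025), Defilippis et al. (2025), and Kovačević, Zhang and Mondelli (2025) treated several, with optimality among message-passing or spectral algorithms. The operator in (3.2) below, the use of matrix-valued weights, and the idea that one learned direction can reveal another all appear in this literature.

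In this study, we address both open questions. For fixed $p$, we give a distribution-free criterion that is consistent in location and scale. Under the normal inverse model, we find the exact value of $\lim p/n$ at which each boundary between slices is lost to affine-invariant selectors. The number of categories and $d$ are arbitrary but fixed, the covariance is unknown, and the conditional covariances need not commute. The lower bound holds regardless of computational cost. To our knowledge, this threshold is new beyond the two-sample case.

Section 2 reviews adaptive slicing, and Section 3 defines the critical ratios. Section 4 presents the criterion, the algorithm, and the theorems. Section 5 gives examples, and Section 6 discusses limitations. The proofs follow in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. "With high probability" means with probability tending to one. The positive constants $c$ and $C$ do not depend on $n$ and may change between appearances.

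## 2. Review of Adaptive Slicing

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $Y\in\{1,\dots,K\}$ and $\pi_k=P(Y=k)>0$. Put $\mu_k=E(X\mid Y=k)$ and $\Sigma_k=\mathrm{Cov}(X\mid Y=k)$.

A slicing scheme $\mathcal S=\{\mathcal B_g\}$ is a partition of $\{1,\dots,K\}$ into intervals. We call $k$ a *boundary* if $k$ and $k+1$ lie in different slices. The *optimal scheme in location and scale*, $\mathcal S_0$, has a boundary at $k$ exactly when $(\mu_k,\Sigma_k)\ne(\mu_{k+1},\Sigma_{k+1})$. The optimal scheme in location is defined in the same way from the $\mu_k$ alone.

Given an initial estimator $\tilde\alpha$, the SAVE selector of Wang (2022) maximizes

$$
\sum_g f_{\mathcal B_g}\,\mathrm{trace}\{\tilde\alpha^\top(I_p-\hat\Sigma_{\mathcal B_g})^2\tilde\alpha\}-\frac{\log n}{n}\,\frac{d(d+3)}2\,|\mathcal S|.\tag{2.1}
$$

Here $f_{\mathcal B}$ is the sample proportion of a slice, and $\hat\Sigma_{\mathcal B}$ is the sample covariance of the standardized predictor within it. Merging categories with different means inflates $\hat\Sigma_{\mathcal B}$, and (2.1) can reward the merger.

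**Proposition 1.** *Fix $p$, and let $(\pi_1,\pi_2,\pi_3)=(1/8,1/8,3/4)$. Given $Y=1,2,3$, let $X_1$ be normal with variance $3/4$ and mean $1,-1,0$, respectively. Let the other predictors be independent standard normal, independent of $(X_1,Y)$. If $\tilde\alpha\tilde\alpha^\top\to e_1e_1^\top$ in probability, then (2.1) selects the optimal scheme $\{\{1\},\{2\},\{3\}\}$ with probability tending to zero.*

In this example, the SAVE kernel is $e_1e_1^\top/16$, and the optimal scheme is in location. Thus Theorem 2 of Wang (2022), as stated in the article, needs a further hypothesis. A general theory requires a different criterion.

## 3. The Critical Ratios

For growing $p$, we use the normal inverse model of Cook and Forzani (2009), which is also the model of Proposition 2 in Wang (2022). It can be written as

$$
X=a+M\begin{pmatrix}W\\ \xi\end{pmatrix},\qquad W\mid(Y=k)\sim N_d(\nu_k,\Gamma_k),\qquad \xi\sim N_{p-d}(0,I),\tag{3.1}
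$$

where $\xi$ is independent of $(W,Y)$. The vector $a$ and the invertible matrix $M$ are unknown and may vary arbitrarily with $n$. The parameters $d\geq 0$, $\pi_k$, $\nu_k$, and $\Gamma_k\succ0$ are fixed. Without loss of generality, $\sum_k\pi_k\Gamma_k=I_d$. Put $A_k=\Gamma_k-I_d$, so that $\sum_k\pi_kA_k=0$.

Decompose $\mathbb R^d$ into mutually orthogonal, minimal nonzero subspaces that are invariant under every $\Gamma_k$. This is possible because the $\Gamma_k$ are symmetric. We call these subspaces *blocks*, and write $P_V$ for the projection on a block $V$. Given $Y$, the components $P_VW$ are independent.

For a block $V$ of dimension $r$, restrict the $A_k$ to $V$, and consider the self-adjoint operator on $r\times r$ matrices

$$
\mathcal F_V(T)=\sum_k\pi_kA_kTA_k.\tag{3.2}
$$

Let $\lambda_V$ be its largest eigenvalue. It is positive unless all the $A_k$ vanish on $V$, because $\langle I,\mathcal F_V(I)\rangle=\sum_k\pi_k\|A_k\|_F^2$. Define

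$$
\gamma(V)=\begin{cases}1,&\text{if }P_V\nu_k\text{ varies with }k,\\[2pt] \lambda_V/(1+\lambda_V),&\text{otherwise.}\end{cases}
$$

The *critical ratio* of a boundary $k$ of $\mathcal S_0$ is

$$
\gamma_k=\max\{\gamma(V):\ P_VW\text{ has different laws given }Y=k\text{ and given }Y=k+1\}.
$$

Every $\gamma_k$ is positive. Set $\gamma^*=\min_k\gamma_k$, with $\gamma^*=1$ if there is no boundary. Our results hold for any choice of the decomposition.

## 4. Adaptive Slicing in Location and Scale

### 4.1. Penalized trace maximization

Let $D$ be a matrix whose columns are directions in $\mathbb R^p$. Take a sample with category proportions $f_k$, means $\bar x_k$, and unbiased covariances $\hat\Sigma_k$. Define

$$
\hat t_k=\begin{pmatrix}D^\top\bar x_k\\ \mathrm{vec}(D^\top\hat\Sigma_kD)\end{pmatrix},\qquad \bar t_{\mathcal B}=\frac1{f_{\mathcal B}}\sum_{k\in\mathcal B}f_k\hat t_k .
$$

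We select the scheme that maximizes

$$
\sum_g f_{\mathcal B_g}\,\mathrm{trace}(\bar t_{\mathcal B_g}\bar t_{\mathcal B_g}^\top)-n^{-1/2}|\mathcal S|.\tag{4.1}
$$

Unlike (2.1), this criterion averages within-category covariances, so a merger cannot increase the trace. It is additive over slices and can be maximized by dynamic programming.

### 4.2. Algorithm

When $p$ is proportional to $n$, we look for a short list of directions that overlap with the signal. They need not estimate it consistently. Fix an integer $\bar d\ge\max(d,1)$.

**Algorithm 1.**

1. Set aside $\bar d+1$ batches, each of size $\lfloor n/\log n\rfloor$. From the remaining *main sample*, compute the category means $\bar x_k$ and
$$
S_k=n^{-1}\sum_{i:y_i=k}(x_i-\bar x_k)(x_i-\bar x_k)^\top,\qquad S=\sum_kS_k .
$$
2. For each $r\le\bar d$, consider all arrays $(B_1,\dots,B_K)$ of symmetric $r\times r$ matrices whose entries are multiples of $1/\lceil\log n\rceil$ in $[-1,1]$. For each array, solve the eigenproblem
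$$
\sum_kB_k\Theta S_k=z\,\Theta S,\qquad\Theta\in\mathbb R^{r\times p},\tag{4.2}
$$
with eigenvectors orthonormal for $\langle\Theta,\Theta'\rangle_S=\mathrm{trace}(\Theta S\Theta'^\top)$. Keep the $\min(\bar d^2,rp)$ eigenvectors with the smallest $z$. Let $\mathcal D_0$ consist of all their rows and the vectors $S^{-1}(\bar x_{k+1}-\bar x_k)$, $k<K$.
3. For $j=1,\dots,\bar d$, let $\hat\Sigma_k^{(j)}$ be the unbiased category covariances in batch $j$, and set
$$
\mathcal D_j=\mathcal D_{j-1}\cup\{S^{-1}(\hat\Sigma^{(j)}_{k+1}-\hat\Sigma^{(j)}_k)\beta:\ \beta\in\mathcal D_{j-1},\ k<K\}.
$$
4. Let $D$ have the members of $\mathcal D_{\bar d}$ as columns. Return the maximizer $\hat{\mathcal S}$ of (4.1), computed on the last batch.

If a step is undefined, we return a single slice. Where eigenvectors are not unique, we choose them by a fixed rule in the affine coordinates that send the first $p+1$ points of the main sample to $0,e_1,\dots,e_p$.

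The selector is then *affine invariant*: it is unchanged when one invertible affine map is applied to all the $x_i$. This is the natural requirement for methods that work with a standardized predictor. For fixed $K$ and $\bar d$, the number of eigenproblems is at most a power of $\log n$, so the running time is polynomial.

### 4.3. Theoretical properties

We begin with fixed $p$. Neither normality nor an initial estimator is needed.

**Theorem 1.** *Let the law of $(X,Y)$ be fixed, with $E\|X\|^4<\infty$ and $\mathrm{Cov}(X)$ nonsingular. Compute (4.1) on the whole sample, with $D$ the inverse square root of the sample covariance. Then the maximizer equals $\mathcal S_0$ with high probability. If the covariance part of $\hat t_k$ is omitted, the maximizer equals the optimal scheme in location with high probability.*

The next two theorems are our main results.

**Theorem 2.** *Assume model (3.1), with $p/n\to\gamma$ and $0\le\gamma<\gamma^*$. Then Algorithm 1 satisfies $P(\hat{\mathcal S}=\mathcal S_0)\to1$, uniformly in $a$ and $M$.*

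For $\gamma\in(0,1)$, define the *reduced model* by replacing $P_VW$ with independent standard normal noise in every block with $\gamma(V)<\gamma$. This is again a model of the form (3.1). Its optimal scheme $\mathcal S_\gamma$ retains exactly those boundaries of $\mathcal S_0$ with $\gamma_k\ge\gamma$.

**Theorem 3.** *Assume model (3.1), with $p/n\to\gamma\in(0,1)$. Any sequence of affine-invariant events whose probabilities tend to zero under the reduced model also has probabilities tending to zero under the given model. Consequently:*

*(i) An affine-invariant selector that is consistent under the reduced model selects $\mathcal S_\gamma$ with high probability under the given model. If $\gamma>\gamma^*$, no such selector is consistent under both models.*

*(ii) If $\gamma$ differs from every $\gamma_k$, then Algorithm 1 satisfies $P(\hat{\mathcal S}=\mathcal S_\gamma)\to1$.*

Thus, as $p/n$ increases, the recoverable scheme becomes coarser, and boundary $k$ disappears at $\gamma_k$. Algorithm 1 adapts to all these transitions at once.

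## 5. Illustrations

**Example 1. One direction, scale only.** Let $d=1$, with equal means. Every boundary has the critical ratio

$$
\gamma^*=1-\frac{\{E(\Gamma_Y)\}^2}{E(\Gamma_Y^2)}.
$$

For two equally likely categories with variances $1\pm b$, this is $b^2/(1+b^2)$, the known transition of the spiked Fisher matrix. With more categories, an arbitrarily small jump is recovered whenever the variation over all categories is large enough.

**Example 2. Location reveals scale.** Let $d=1$, and suppose that two of the means differ. Then $\gamma^*=1$. Every boundary is recovered for all $\gamma<1$, including those at which only the variance changes.

**Example 3. Noncommuting covariances.** Let $d=2$, $K\ge3$, and $\pi_k=1/K$, with equal means and

$$
A_k=b\begin{pmatrix}\cos\phi_k&\sin\phi_k\\ \sin\phi_k&-\cos\phi_k\end{pmatrix},\qquad\phi_k=\frac{2\pi k}K,\quad0<b<1 .
$$

There is one block. Because $\|A_k\|=b$ and $\mathcal F_V(I)=b^2I$, we have $\lambda_V=b^2$. In contrast, $\mathrm{Var}(v^\top\Gamma_Yv)=b^2/2$ for every unit vector $v$. The threshold is therefore strictly larger than that of any model containing just one projection of $W$.

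## 6. Discussion

We have obtained slicing consistency in location and scale. Under the normal inverse model, we have also found the exact range of $\lim p/n$ in which affine-invariant selectors can attain it. The critical case $\gamma=\gamma_k$ is not settled, and we do not treat growing $K$ or $d$, or nonnormal predictors in high dimensions.

The lower bound uses invariance, so it does not apply to methods that exploit sparsity or a known covariance. The grid and the sample splitting in Algorithm 1 were chosen to make the proof transparent. We make no claim about finite-sample performance.

## Supplementary Material

### S1. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Here $E(X)=0$ and $\mathrm{Cov}(X)=I_p$. For each scheme, (2.1) converges in probability to

$$
\sum_gP(Y\in\mathcal B_g)\{1-\mathrm{Var}(X_1\mid Y\in\mathcal B_g)\}^2 .
$$

The limit is $1/16$ for the optimal scheme. For $\{\{1,2\},\{3\}\}$, the slice variances are $7/4$ and $3/4$, and the limit is $\frac14\cdot\frac9{16}+\frac34\cdot\frac1{16}=\frac3{16}$. ∎

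**Lemma 1.** *Let $t_1,\dots,t_K$ be possibly random vectors that are constant on the slices of $\mathcal S_0$. Suppose that $f_k\to\pi_k$ in probability, that $\max_k\|\hat t_k-t_k\|=o_p(n^{-1/4})$, and that, with high probability, $\|t_{k+1}-t_k\|\ge c$ at every boundary. Then (4.1) selects $\mathcal S_0$ with high probability.*

*Proof.* Maximizing (4.1) is the same as minimizing

$$
\sum_g\sum_{k\in\mathcal B_g}f_k\|\hat t_k-\bar t_{\mathcal B_g}\|^2+n^{-1/2}|\mathcal S|.
$$

At $\mathcal S_0$, this equals $n^{-1/2}\{|\mathcal S_0|+o_p(1)\}$. At a strict refinement, it is at least $n^{-1/2}(|\mathcal S_0|+1)$. Any other scheme omits a boundary $k$ of $\mathcal S_0$. Its value is at least $\min(f_k,f_{k+1})\|\hat t_{k+1}-\hat t_k\|^2/2$, which is bounded away from zero with high probability. ∎

**Proof of Theorem 1.** Define $t_k$ as $\hat t_k$, with $(\mu_k,\Sigma_k)$ in place of $(\bar x_k,\hat\Sigma_k)$ and with the same $D$. The errors are $O_p(n^{-1/2})$, and $D$ converges to a nonsingular matrix. Apply Lemma 1. The argument for location alone is identical. ∎

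### S2. Finding a direction in a block

By invariance, take $a=0$ and $M=I$. Choose coordinates for $W$ that are adapted to the blocks. Write $\beta_W$ for the first $d$ coordinates of a vector $\beta$, and put $q=p-d$.

We condition on the responses. With high probability, the category proportions in the main sample and in every batch are within $n^{-1/4}$ of the $\pi_k$. All bounds below are uniform on this event.

An orthogonal transformation within each category gives

$$
S_k=n^{-1}\sum_{i\in I_k}\tilde x_i\tilde x_i^\top,\qquad \tilde x_i=(w_i^\top,\xi_i^\top)^\top\sim N\{0,\mathrm{diag}(\Gamma_k,I_q)\}\quad(i\in I_k).
$$

The $\tilde x_i$ are independent of each other and of the category means, and $N_k=|I_k|$ satisfies $N_k/n\to\pi_k$. Put $N=\sum_kN_k$. A subscript $(i)$ denotes the category of $i$.

We use the following bound (Davidson and Szarek (2001)). With probability at least $1-2e^{-u^2/2}$, the largest singular value of an $N\times q$ standard Gaussian matrix is at most $\sqrt N+\sqrt q+u$. If $q\le N$, on the same event the smallest is at least $\sqrt N-\sqrt q-u$.

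**Lemma 2.** *With high probability, $\max_k\|S_k\|\le C$ and $S\succeq cI$. The leading $d\times d$ block of $S^{-1}$ converges in probability to $(1-\gamma)^{-1}I_d$.*

*Proof.* The singular value bound gives the first assertion. Because $\gamma<1$, it also shows that the noise block of $S$ is at least $cI$.

Let $\Pi$ project $\mathbb R^N$ on the span of the noise columns. The Schur complement of the noise block is $n^{-1}\sum_{i,j}(I-\Pi)_{ij}w_iw_j^\top$. Given $\Pi$, its entries have variance $O(1/n)$, and its mean is $n^{-1}\sum_i(1-\Pi_{ii})\Gamma_{(i)}$. Each $\Pi_{ii}$ has mean $q/N\to\gamma$ and variance $O(1/n)$. Hence the Schur complement converges to $(1-\gamma)I_d$. Block inversion proves the remaining assertions. ∎

The error in $\bar x_{k+1}-\bar x_k$ is independent of $S$ and has covariance at most $CI/n$. Therefore $\beta=S^{-1}(\bar x_{k+1}-\bar x_k)$ has norm at most $C$ with high probability, and

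$$
\beta_W=(1-\gamma)^{-1}(\nu_{k+1}-\nu_k)+o_p(1).\tag{S.1}
$$

The next lemma uses a theorem of Bandeira, Boedihardjo and van Handel (2023, Theorems 1.2 and 2.1), which we now state. Let $L=L_0+\sum_hg_hL_h$, where the $L_h$ are symmetric $m\times m$ matrices and the $g_h$ are independent standard normal. Let $L^{\rm free}=L_0\otimes1+\sum_hL_h\otimes s_h$, where the $s_h$ are free standard semicircular elements. Put $\sigma^2=\|\sum_{h\geq1}L_h^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $L$. With probability at least $1-e^{-u^2}$, every eigenvalue of $L$ is within

$$
C\{(v\sigma)^{1/2}(\log m)^{3/4}+vu\}\tag{S.2}
$$

of the spectrum of $L^{\rm free}$, where $C$ is universal.

**Lemma 3.** *If $\gamma(V)>\gamma$, then with high probability $\mathcal D_0$ contains a vector $\beta$ with $\|\beta\|\le C$ and $\|P_V\beta_W\|\ge c$.*

*Proof.* If $P_V\nu_k$ varies with $k$, use (S.1). Otherwise, write $r=\dim V$ and $\lambda=\lambda_V$. Then $\lambda>0$ and $\gamma(1+1/\lambda)<1$. In this proof, $A_k$ and $\Gamma_k$ are restricted to $V$.

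*Step 1: the weights.* Set

$$
U_k=I-A_k/\lambda,\qquad B_k=U_k(I-\gamma U_k)^{-1}.
$$

Because $A_k\succ-I$, we have $\gamma U_k\prec I$. Thus $I+\gamma B_k=(I-\gamma U_k)^{-1}\succ0$ and $U_k=B_k(I+\gamma B_k)^{-1}$.

Consider the quadratic form

$$
Q(\Theta)=n^{-1}\sum_i(\Theta\tilde x_i)^\top B_{(i)}\Theta\tilde x_i .
$$

Its restriction to matrices supported on the noise coordinates has the matrix $H=n^{-1}\sum_iB_{(i)}\otimes\xi_i\xi_i^\top$. Choose $T$ with $\|T\|_F=1$ and $\mathcal F_V(T)=\lambda T$. Because $\sum_k\pi_kA_k=0$,

$$
\sum_k\pi_kU_k=I,\qquad\sum_k\pi_k\,\mathrm{trace}(U_kT\Gamma_kT^\top)=1-\lambda^{-1}\langle T,\mathcal F_V(T)\rangle=0.\tag{S.3}
$$

We shall prove two claims.

- **(a)** With high probability, $H\succeq cI$.
- **(b)** Some $\Theta$ that equals $T$ on $V$ and vanishes on the other blocks has $Q(\Theta)\le o_p(1)$.

If $\gamma=0$, then $\|S_k-\pi_k\mathrm{Cov}(X\mid Y=k)\|=o_p(1)$ and $B_k=U_k$, so both claims follow from (S.3). Assume $\gamma>0$ until Step 4.

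For symmetric $\Omega$ such that $\Omega+\gamma B_k\succ0$ for every $k$, define

$$
U_k(\Omega)=B_k-\gamma B_k(\Omega+\gamma B_k)^{-1}B_k .
$$

Then $U_k(I)=U_k$, and completing the square gives

$$
u^\top U_k(\Omega)u=\min_b\{(u+b)^\top B_k(u+b)+\gamma^{-1}b^\top\Omega b\}.\tag{S.4}
$$

At $\Omega=I$, the minimizer is $b=-\gamma U_ku$. Substituting it for general $\Omega$ gives

$$
U_k(\Omega)\preceq U_k+\gamma U_k(\Omega-I)U_k.\tag{S.5}
$$

Differentiation shows that the right side is also the first-order expansion of $U_k(\Omega)$ at $I$.

Let $\mathcal U(Z)=\gamma\sum_k\pi_kU_kZU_k=\gamma\{Z+\lambda^{-2}\mathcal F_V(Z)\}$. The largest eigenvalue of $\mathcal U$ is $\gamma(1+1/\lambda)<1$. Hence

$$
(\mathrm{id}-\mathcal U)^{-1}=\int_0^\infty e^{-s}e^{s\mathcal U}\,ds
$$

exists and preserves the positive semidefinite order. For a small fixed $\epsilon>0$, the matrix $\Omega_0=I-\epsilon(\mathrm{id}-\mathcal U)^{-1}(I)$ is positive definite, lies in the domain of the $U_k(\cdot)$, and satisfies

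$$
\sum_k\pi_kU_k(\Omega_0)-\Omega_0=\epsilon I+O(\epsilon^2)\succ0.\tag{S.6}
$$

*Step 2: proof of (a).* We first bound the free counterpart of $H$, in the manner of Lehner (1999). Replace $\xi_{ij}$ by $s_{ij}=\ell_{ij}+\ell_{ij}^*$, where the $\ell_{ij}$ are the creation operators on the full Fock space. These are isometries with mutually orthogonal ranges.

Let $\theta=(\theta_1,\dots,\theta_q)$, with each $\theta_j$ in the tensor product of $\mathbb C^r$ and the Fock space. Put $u_i=\sum_j\ell_{ij}\theta_j$ and $b_i=\sum_j\ell_{ij}^*\theta_j$. For every $r\times r$ matrix $Z$,

$$
\langle u_i,Zu_i\rangle=\sum_j\langle\theta_j,Z\theta_j\rangle .
$$

By the Cauchy–Schwarz inequality and $\sum_i\ell_{ij}\ell_{ij}^*\preceq1$,

$$
\sum_i\langle b_i,\Omega_0b_i\rangle\le q\sum_j\langle\theta_j,\Omega_0\theta_j\rangle .
$$

Therefore (S.4) yields

$$
\langle\theta,H^{\rm free}\theta\rangle=\frac1n\sum_i\langle u_i+b_i,B_{(i)}(u_i+b_i)\rangle\ge\sum_j\Big\langle\theta_j,\Big\{\sum_k\frac{N_k}nU_k(\Omega_0)-\frac q{\gamma n}\Omega_0\Big\}\theta_j\Big\rangle .
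$$

By (S.6), $H^{\rm free}\succeq2c_0I$ for some $c_0>0$ and all large $n$.

To transfer this bound, write $B_k=|B_k|^{1/2}J_k|B_k|^{1/2}$, where $J_k$ is symmetric and $J_k^2=I$. Let $G$ have the block rows $n^{-1/2}|B_{(i)}|^{1/2}\otimes\xi_i^\top$, and let $J=\mathrm{diag}(J_{(i)})$. Then $H=G^\top JG$, and

$$
L(z)=\begin{pmatrix}-zI&G^\top\\G&-J\end{pmatrix}
$$

is invertible exactly when $H-zI$ is invertible.

Choose $C_0$ such that $\|H\|\le C_0$ outside an event of exponentially small probability. The decomposition into $u_i$ and $b_i$ also gives $\|G^{\rm free}\|\le C$. Block inversion now shows that $\|L^{\rm free}(z)^{-1}\|\le C$ for all $z\in[-C_0,c_0]$.

The coefficient matrices of the $\xi_{ij}$ in $L(z)$ have disjoint supports and squared Frobenius norms $O(1/n)$. Hence $v=O(n^{-1/2})$, and direct calculation gives $\sigma=O(1)$. With $u=\log n$, the distance (S.2) tends to zero. Apply this bound on a sufficiently fine fixed grid of $z$, and use $\|L(z)-L(z')\|=|z-z'|$. It follows that $H$ has no eigenvalue in $[-C_0,c_0]$. Thus $H\succeq c_0I$, except with probability $O(e^{-(\log n)^2})$.

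The same argument applies to $H_{-i}$, the matrix obtained by omitting the $i$th summand. With high probability, $H$ and all the $H_{-i}$ therefore have their eigenvalues in $[c,C]$. We work on this event in Step 3.

*Step 3: proof of (b).* Partition $H^{-1}$ into $r^2$ blocks of order $q$. Let $\Omega^{-1}$ be the $r\times r$ matrix of their traces divided by $q$. Its eigenvalues lie in $[c,C]$. Define

$$
Z_i=n^{-1/2}I_r\otimes\xi_i,\qquad \Lambda_i=Z_i^\top H^{-1}Z_i,\qquad \Lambda_i^-=Z_i^\top H_{-i}^{-1}Z_i .
$$

Because $H=H_{-i}+Z_iB_{(i)}Z_i^\top$, we have $\Lambda_i^{-1}=(\Lambda_i^-)^{-1}+B_{(i)}$.

The vector $\xi_i$ is independent of $H_{-i}$, and $H^{-1}-H_{-i}^{-1}$ has bounded rank and norm. Concentration of Gaussian quadratic forms and a union bound give $\Lambda_i^-=\gamma\Omega^{-1}+o_p(1)$, uniformly in $i$. Also, $\|\xi_i\|^2/n\to\gamma$ uniformly, so the eigenvalues of every $\Lambda_i$ lie in $[c,C]$ with high probability. It follows that $\Omega+\gamma B_k\succeq cI$ with high probability and that, uniformly in $i$,

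$$
\Lambda_i=\gamma(\Omega+\gamma B_{(i)})^{-1}+o_p(1).\tag{S.7}
$$

Taking traces of the blocks in $H^{-1}H=I$ gives $\sum_i\Lambda_iB_{(i)}=qI_r$. Because $(\Omega+\gamma B_k)^{-1}B_k=\Omega^{-1}U_k(\Omega)$, we obtain

$$
\sum_k\pi_kU_k(\Omega)=\Omega+o_p(1).
$$

By (S.3) and (S.5), $(\mathrm{id}-\mathcal U)(\Omega-I)\preceq o_p(1)I$. Applying the order-preserving inverse gives $\Omega-I\preceq o_p(1)I$. A second use of (S.5) gives

$$
U_k(\Omega)\preceq U_k+o_p(1)I.\tag{S.8}
$$

Now fix $\Theta=T$ on $V$ and $\Theta=0$ on the other blocks, and minimize $Q$ over the noise coordinates. Let $\zeta$ stack the vectors $Tw_{i,V}$, where $w_{i,V}$ contains the coordinates of $w_i$ in $V$. The minimum is $n^{-1}\zeta^\top R\zeta$, where

$$
R_{ij}=\mathbf 1(i=j)B_{(i)}-B_{(i)}Z_i^\top H^{-1}Z_jB_{(j)} .
$$

The matrix $R$ has bounded norm and is independent of $\zeta$. By (S.7), $R_{ii}=U_{(i)}(\Omega)+o_p(1)$ uniformly. The conditional variance of the minimum is $O(1/n)$, so the minimum equals

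$$
\sum_k\pi_k\,\mathrm{trace}\{U_k(\Omega)T\Gamma_kT^\top\}+o_p(1).
$$

This is at most $o_p(1)$ by (S.8) and (S.3), which proves (b).

*Step 4: the eigenvectors.* Multiply the $B_k$ by a positive constant so that their entries lie in $[-1,1]$. Claims (a) and (b) persist.

Minimize $Q(\Theta)$ over matrices with $\|\Theta\|_S=1$ that are supported on $V$ and the noise coordinates. Denote the minimizer by $\Theta^*$ and the minimum by $z^*$. By (b) and Lemma 2, $-C\le z^*\le o_p(1)$ with high probability.

Let $\Theta_V^*$ be the part of $\Theta^*$ on $V$. By (a) and Lemma 2, $Q(\Theta^*)\ge c-C\|\Theta_V^*\|_F$. Hence $\|\Theta_V^*\|_F\ge c$ with high probability.

The residual $\sum_k(B_k-z^*I)\Theta^*S_k$ vanishes on $V$ and on the noise coordinates, by stationarity. On the other blocks, it equals

$$
n^{-1}\sum_i(B_{(i)}-z^*I)\Theta^*\tilde x_i\,w_{i,o}^\top,
$$

where $w_{i,o}$ contains the remaining coordinates of $w_i$. These are centered and independent of all the other factors. Moreover, $\sum_i\|\Theta^*\tilde x_i\|^2=n$. The residual is therefore $O_p(n^{-1/2})$.

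Replace $(B_k)$ by a nearest array in the grid of Algorithm 1. The residual remains $o_p(1)$, and (a) remains true with a smaller $c$. The matrices supported on the noise coordinates form a subspace of codimension $rd$. By the min–max principle, all eigenvalues of (4.2) beyond the first $rd$ are at least $c$.

Because $z^*\le o_p(1)$, the matrix $\Theta^*$ is within $o_p(1)$ of the span of the first $rd\le\bar d^2$ eigenvectors. With high probability, one of these has a $V$-part of norm at least $c$. One of its rows is the required $\beta$. ∎

### S3. Proof of Theorem 2

With high probability, all members of $\mathcal D_0$ have norm at most $C$, and $\|\hat\Sigma_k^{(j)}\|\le C\log n$. Thus the number and the norms of the columns of $D$ are bounded by powers of $\log n$.

For vectors $u$ and $v$ that are independent of batch $j$, the variable $u^\top(\hat\Sigma_k^{(j)}-\Sigma_k)v$ has conditional mean zero and variance at most $C\|u\|^2\|v\|^2(\log n)/n$. An analogous bound holds for the batch means. Consequently,

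$$
t_k=\begin{pmatrix}D^\top\mu_k\\ \mathrm{vec}(D^\top\Sigma_kD)\end{pmatrix}
$$

satisfies $\max_k\|\hat t_k-t_k\|=o_p(n^{-1/4})$. These vectors are constant on the slices of $\mathcal S_0$. By Lemma 1, it remains to show that $\|t_{k+1}-t_k\|\ge c$ at each boundary, with high probability.

If $\nu_{k+1}\ne\nu_k$, this follows from (S.1). Suppose that the two means are equal, and write $\Delta_l=\Gamma_{l+1}-\Gamma_l$. Because $\gamma<\gamma_k$, there is a block $V$ with $\gamma(V)>\gamma$ on which $\Delta_k$ does not vanish. Take $\beta$ from Lemma 3.

Step 3 of the algorithm sends a direction $u$ to $u'=S^{-1}(\hat\Sigma_{l+1}^{(j)}-\hat\Sigma_l^{(j)})u$. Both $S$ and $u$ are independent of batch $j$. The preceding variance bound and Lemma 2 give

$$
u'_W=\{(1-\gamma)^{-1}I_d+o_p(1)\}\Delta_lu_W+o_p(1).
$$

By induction, for every product $F$ of $h\le d$ of the matrices $\Delta_l$, some column of $D$ has signal part

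$$
(1-\gamma)^{-h}F\beta_W+o_p(1).\tag{S.9}
$$

The empty product is allowed.

Let $\mathcal P$ be the finite set of products with at most $d-1$ factors. For a unit vector $v\in V$, the spans of the products of increasing length applied to $v$ stabilize within $\dim V-1$ steps. Hence $\mathrm{span}\{Fv:F\in\mathcal P\}$ is invariant under all the $\Delta_l$.

Each $A_j$ is a linear combination of the $\Delta_l$, because $\sum_j\pi_jA_j=0$. By the minimality of $V$, the span equals $V$. Compactness of the unit sphere of $V$ now gives $\max_{F\in\mathcal P}\|\Delta_kFv\|\ge c$. All these matrices preserve the blocks, so

$$
\max_{F\in\mathcal P}\|\Delta_kF\beta_W\|\ge c\|P_V\beta_W\|\ge c .
$$

For a maximizing $F$, let $u$ and $u'$ be the columns of $D$ that correspond in (S.9) to $F$ and $\Delta_kF$. Then

$$
u'^\top(\Sigma_{k+1}-\Sigma_k)u=u_W'^\top\Delta_ku_W\ge\|\Delta_kF\beta_W\|^2-o_p(1).
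$$

The left side is a coordinate of $t_{k+1}-t_k$. This proves consistency. Uniformity in $a$ and $M$ follows from invariance. ∎

### S4. Proof of Theorem 3

We use a conditional second moment argument, a method applied to spiked models by Perry et al. (2018). The following inequality makes it sharp for noncommuting covariances. Write $\mathcal I(R)=-\log\det(I-RR^\top)$ for a square matrix with $\|R\|<1$.

**Lemma 4.** *Let $C_k,C_k'$ be $r\times r$ matrices with $\sum_kC_k^\top C_k=\sum_kC_k'^\top C_k'=I$. Suppose that, for some $f_k>0$ and all $r\times r$ matrices $\Psi_k$,*

$$
\Big\|\sum_kC_k^\top\Psi_kC_k\Big\|_F^2\le\kappa\sum_kf_k\|\Psi_k\|_F^2,\tag{S.10}
$$

*and that the same holds for the $C_k'$. Then, whenever $\|R_k\|<1$ for all $k$,*

$$
\mathcal I\Big(\sum_kC_k^\top R_kC_k'\Big)\le\kappa\sum_kf_k\,\mathcal I(R_k).
$$

*Proof.* The even function $\psi(x)=\{-\log(1-x^2)\}^{1/2}$ is convex on $(-1,1)$, because it is the $\ell^2$ norm of the sequence of nonnegative convex functions $|x|^j/\sqrt j$, $j\ge1$.

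For a square matrix $R$, put

$$
\tilde R=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}.
$$

Then $\psi(\tilde R)$ is block diagonal, and each of its two blocks has squared Frobenius norm $\mathcal I(R)$.

Let $\rho=\sum_kC_k^\top R_kC_k'$ and $T_k=\mathrm{diag}(C_k,C_k')$. We have $\tilde\rho=\sum_kT_k^\top\tilde R_kT_k$ and $\sum_kT_k^\top T_k=I$. For a unit vector $e$, the spectral measures of the $\tilde R_k$ at the vectors $T_ke$ add up to a probability measure. Jensen's inequality gives

$$
0\le\psi(e^\top\tilde\rho e)\le e^\top\Big\{\sum_kT_k^\top\psi(\tilde R_k)T_k\Big\}e .
$$

Square this inequality and sum over an orthonormal eigenbasis of $\tilde\rho$. Applying (S.10) to the two diagonal blocks, we obtain

$$
2\,\mathcal I(\rho)\le\Big\|\sum_kT_k^\top\psi(\tilde R_k)T_k\Big\|_F^2\le2\kappa\sum_kf_k\,\mathcal I(R_k).\qquad∎
$$

**Proof of Theorem 3.** The asserted relation between the models, contiguity, is transitive. It therefore suffices to remove one block $V$ with $\gamma(V)<\gamma$. Its mean is constant and may be taken to be zero. With $r=\dim V$ and $\lambda=\lambda_V$, we have

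$$
(1-\gamma)(1+\lambda)<1.\tag{S.11}
$$

Below, $\Gamma_k$ is restricted to $V$.

*Step 1: reduction to a random subspace.* Take $a=0$ and $M=I$. Let $w$ be the $n\times r$ data matrix of the block. Let $\mathcal W\subset\mathbb R^n$ be the span of its columns and the noise columns, of dimension $p'=p-d+r$.

An affine-invariant event depends on the predictors only through the span of their $p$ columns and the vector of ones. It is therefore determined by $\mathcal W$, the responses, and the data in the other blocks. Given the responses, those other data are independent of $\mathcal W$ and have the same law in both models. We need only compare the conditional laws of $\mathcal W$.

Fix a small $\delta>0$. Condition on responses whose counts $n_k$ satisfy $|n_k/n-\pi_k|\le\delta$, and put $f_k=n_k/n$. Let $w_k$ contain the rows of $w$ in category $k$, and let $G_k=w_k^\top w_k$.

Denote by $P_0$ the law under which $w$ is standard Gaussian. Denote by $P_1$ the law in the given model, conditioned on

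$$
\max_k\|G_k/n_k-\Gamma_k\|\le\delta .
$$

Both conditioning events have high probability. Let $\ell(w)=dP_1/dP_0$. The likelihood ratio of $\mathcal W$ is $\mathcal L=E_0\{\ell(w)\mid\mathcal W\}$. By the Cauchy–Schwarz inequality, it is enough to prove $E_0\mathcal L^2\le C$, uniformly over these responses.

*Step 2: two replicas.* We have $E_0\mathcal L^2=E\{\ell(w)\ell(w')\}$, where $w$ and $w'$ are conditionally independent draws from $P_0$ given $\mathcal W$.

Write $w=O(w^\top w)^{1/2}$ and $w'=O'(w'^\top w')^{1/2}$. By rotational invariance, given $\mathcal W$, the frames $O$ and $O'$ are independent and uniform in $\mathcal W$. The two Gram matrices are independent of each other and of the frames.

For independent uniform $r$-frames in dimension $m>2r$, the matrix $\rho=O^\top O'$ has density

$$
c_m\det(I-\rho\rho^\top)^{(m-2r-1)/2},\qquad\|\rho\|<1\tag{S.12}
$$

(Eaton (1989, Chapter 7)). The normalizing constant $c_m$, defined by the same integral for real $m>2r$, is increasing in $m$. By Laplace's method, $c_m\sim(m/2\pi)^{r^2/2}$.

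The matrix $\rho$ determines the pair $(O,O')$ up to a common orthogonal transformation. Both the replica law and $P_0\otimes P_0$ are invariant under such transformations. The density of the first relative to the second is therefore the ratio of (S.12) at $m=p'$ to (S.12) at $m=n$. Because $c_{p'}\le c_n$,

$$
E_0\mathcal L^2\le E_{P_1\otimes P_1}\exp\Big\{\frac{n-p'}2\,\mathcal I(\rho)\Big\}.\tag{S.13}
$$

*Step 3: splitting by category.* Under $P_1$, write $w_k=O_kG_k^{1/2}$. The frames $O_k$ are independent and uniform in $\mathbb R^{n_k}$, and are independent of the $G_k$. Hence

$$
\rho=\sum_kC_k^\top R_kC_k',\qquad C_k=G_k^{1/2}\Big(\sum_lG_l\Big)^{-1/2},\qquad R_k=O_k^\top O_k' .
$$

The $R_k$ are independent, with density (S.12) for $m=n_k$, and $\sum_kC_k^\top C_k=I$. The same identity holds for the $C_k'$.

As $\delta\to0$, the pair $(f_k,C_k)$ approaches $(\pi_k,\pi_k^{1/2}\Gamma_k^{1/2})$ uniformly. At this limit, the best constant in (S.10) is the squared norm of

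$$
\Phi:(\Psi_k)_k\mapsto\sum_k\pi_k\Gamma_k^{1/2}\Psi_k\Gamma_k^{1/2},
$$

where the domain has squared norm $\sum_k\pi_k\|\Psi_k\|_F^2$. We have

$$
\Phi\Phi^*(T)=\sum_k\pi_k\Gamma_kT\Gamma_k=T+\mathcal F_V(T).
$$

The constant is therefore $1+\lambda$.

By continuity and (S.11), we can choose $\delta$ so that (S.10) holds for both replicas with a constant $\kappa$ satisfying $(1-p'/n)\kappa\le b<1$, for a fixed $b$ and all large $n$. Lemma 4 and (S.13) give

$$
E_0\mathcal L^2\le\prod_kE\exp\Big\{\frac{bn_k}2\,\mathcal I(R_k)\Big\}=\prod_k\frac{c_{n_k}}{c_{(1-b)n_k}}\longrightarrow(1-b)^{-Kr^2/2}.
$$

This proves contiguity.

For (i), apply contiguity to the event that the selector differs from $\mathcal S_\gamma$. If $\gamma>\gamma^*$, then $\mathcal S_\gamma\ne\mathcal S_0$. For (ii), every boundary of the reduced model has a critical ratio strictly larger than $\gamma$. Algorithm 1 is consistent under that model by Theorem 2, so (i) applies. ∎
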